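# Efficient estimation in the functional diffusion driven stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional stochastic volatility model of Kokoszka, Mohammadi, Wang and Wang, $N$ daily return curves are observed on a grid with step $\Delta$, and their log-scales follow a latent autoregression. We construct estimators of all model components that are jointly asymptotically normal as $N\to\infty$ and $\Delta\to0$ at any relative speed. No assumption is added, and the latent process may be ARMA. The limiting covariance of the Yule–Walker estimator is divided by the standardized Fisher information of the unknown innovation law, a strict gain for every non-Gaussian law. The rate for the cumulative volatility improves from $N^{-1/2}+\Delta^{1/2}$ to the minimax rate $N^{-1/2}+\Delta$, and its shape on the grid is estimated at the rate $(\Delta/N)^{1/2}$. When the Fisher information is finite, the joint limit attains the local asymptotic minimax bound, and no estimator attains that bound on a fixed grid. We also show that Yule–Walker estimation from realized variances needs the restriction $N\Delta^2\to0$.

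*JEL classification:* C14, C51, C58.

*Keywords:* Adaptive estimation, Functional data analysis, Intraday price curves, Stochastic volatility.

## 1 Introduction

The volatility of an asset persists from day to day and follows a pronounced pattern within each day. Stochastic volatility models, which go back to Taylor (1982), describe the first feature by a latent autoregression. Kokoszka, Mohammadi, Wang and Wang (2023), cited below as KMWW, describe both features by the equations

$$
R_i(t)=g_i\int_0^t\sigma(u)\,dW_i(u),\quad t\in[0,1],\qquad \log g_i=\varphi\log g_{i-1}+\varepsilon_i. \tag{1.1}
$$

Here $R_i$ is the cumulative return curve on day $i$, the function $\sigma$ is unknown, and the $\varepsilon_i$ are iid with an unknown law $F$ and variance $\sigma_\varepsilon^2$. The data are $N$ curves recorded on a grid with step $\Delta$.

KMWW estimate $G(t)=\int_0^t\sigma^2(u)du$ at the rate $N^{-1/2}+\Delta^{1/2}$ on intervals $[\alpha,1]$, $\alpha>0$. They estimate $\varphi$ by applying the Yule–Walker equations to logarithms of realized variances. Their main theorem asserts that the error, multiplied by $N^{1/2}$, converges to $\mathcal N(0,1-\varphi^2)$ whenever $N\to\infty$ and $\Delta\to0$. They also treat AR($p$) dynamics, and leave ARMA dynamics aside as a harder problem. Our references to their statements are to the arXiv version of May 2023.

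We determine the best possible accuracy in this model and attain it. For (1.1), our estimator satisfies

$$
N^{1/2}(\hat\varphi-\varphi)\xrightarrow{d}\mathcal N\Big(0,\frac{1-\varphi^2}{\sigma_\varepsilon^2I(F)}\Big), \tag{1.2}
$$

however slowly $\Delta$ tends to zero. Here $I(F)$ is the Fisher information for location. The factor $\sigma_\varepsilon^2I(F)$ exceeds one unless $F$ is normal. No density is assumed, and the limit is zero if $I(F)=\infty$. Relation (1.2) is an improvement for normal $F$ too, because the assertion of KMWW turns out to require $N\Delta^2\to0$ when $\varphi\ne0$. It is one coordinate of a joint limit theorem that covers ARMA dynamics, the innovation variance, and the level and shape of $G$. We prove matching lower bounds, and show that the condition $\Delta\to0$ cannot be removed.

For a directly observed ARMA process, estimators that adapt to $F$ were obtained by Kreiss (1987) and Drost, Klaassen and Werker (1997), following work on the location problem such as Stone (1975). The difficulty here is that the process is seen through an error that can be much larger than $N^{-1/2}$. A nonlinear score turns this error into a bias that depends on $F$. Hansen and Lunde (2014) remove the bias of linear estimators of volatility persistence with lagged instruments, and Dedecker, Samson and Taupin (2014) treat noisy autoregressions by deconvolution. These methods do not aim at the variance in (1.2).

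Intraday volatility patterns have been estimated in more general models by Christensen, Hounyo and Podolskij (2018) and Andersen, Su, Todorov and Zhang (2024). The functional limit theory of the latter paper links the two sample sizes. For the present model, Kokoszka, Kutta, Mohammadi, Wang and Wang (2024) separate the level of $G$ from its shape and construct change point tests for the shape on the scale $(\Delta/N)^{1/2}$. We obtain an efficient estimator on that scale, centered at the true shape on the grid.

Our construction combines several known ideas. Logarithms of absolute returns linearize the model, as in Harvey, Ruiz and Shephard (1994). A repeated measurement is a classical instrument, see Fuller (1987). Deflation of intraday returns by a daily volatility measure is used by Andersen and Bollerslev (1997). We estimate the score by the criterion of Cox (1985) and Hyvärinen (2005), with a Hilbert space penalty as in Sriperumbudur et al. (2017). Jin (1992) and Feng et al. (2024) use this criterion for location and regression. The key observation is that the odd and the even returns of a day give an estimating equation that is exactly unbiased for *every* score function. The score can therefore be learned from noisy residuals without creating a first order bias.

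Section 2 records the tools we use. Section 3 presents the estimators for model (1.1). Section 4 contains the ARMA extension and the lower bounds. Section 5 gives numerical consequences, and Section 6 concludes. The proofs are in the Supplementary Material that follows the references.

## 2 Preliminaries

We write $\|X\|_r=(E|X|^r)^{1/r}$, where $|\cdot|$ is the Euclidean or Hilbert norm. A bar denotes an average over $i=1,\dots,N$, and $\operatorname{cov}_N(a,b)=N^{-1}\sum_i(a_i-\bar a)b_i^\top$.

If $F$ has an absolutely continuous density $f$, set $\ell=-f'/f$ and $I(F)=\int\ell^2dF$. Otherwise set $I(F)=\infty$. The next result is Theorem 4.2 in Chapter 4 of Huber (1981), combined with mollification.

**Theorem 2.1.** *For every distribution $F$, $I(F)=\sup(\int h'dF)^2/\int h^2dF$, where the supremum is over $h\in C_c^\infty(\mathbb R)$ with $\int h^2dF>0$.*

Let $\varepsilon\sim F$ have finite variance and let $I(F)<\infty$. Integration by parts gives $E\ell(\varepsilon)=0$, $E\varepsilon\ell(\varepsilon)=1$, and $Eh'(\varepsilon)=Eh(\varepsilon)\ell(\varepsilon)$ for bounded $h$ with a bounded continuous derivative. Hence $\operatorname{Var}(\varepsilon)I(F)\ge1$, with equality only for normal laws. The family $f(\cdot-a)$ is differentiable in quadratic mean (DQM) with score $\ell$, see Section 12.2 of Lehmann and Romano (2005).

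Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with $\|h\|_{\mathcal H}^2=\sum_{j=0}^3\int(h^{(j)})^2$. The functions $|h|,|h'|,|h''|$ are bounded by $\|h\|_{\mathcal H}$. Therefore
$$h(x)=\langle h,\Phi(x)\rangle,\qquad h'(x)=\langle h,\Phi_1(x)\rangle,$$
where $\Phi,\Phi_1:\mathbb R\to\mathcal H$ are bounded by one and 1-Lipschitz.

**Lemma 2.1** (Wu, 2005). *Let the $\eta_i$ be iid, and let $\xi_i=\xi(\eta_i,\eta_{i-1},\dots)$ be square integrable with values in a separable Hilbert space. Obtain $\xi_0^{[j]}$ from $\xi_0$ by replacing $\eta_{-j}$ with an independent copy. Then*
$$N^{1/2}\|\bar\xi-E\xi_0\|_2\le\sum_{j\ge0}\|\xi_0-\xi_0^{[j]}\|_2.$$

The usual proof works in a Hilbert space. With $\mathcal F_i$ generated by $\eta_l$, $l\le i$, write $\xi_i-E\xi_i$ as the sum over $j\geq0$ of $E(\xi_i|\mathcal F_{i-j})-E(\xi_i|\mathcal F_{i-j-1})$. For fixed $j$ these terms are orthogonal in $i$ and have norm at most $\|\xi_0-\xi_0^{[j]}\|_2$.

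We use Kolmogorov's criterion in the following form (Revuz and Yor, 1999, Theorems I.2.1 and XIII.1.8). If continuous processes satisfy $X_N(0)=0$ and $\|X_N(t)-X_N(s)\|_4\le K|t-s|^{1/2}$, then they are tight in $C[0,1]$ and $\|\sup_t|X_N(t)|\|_4\le CK$ for an absolute constant $C$.

A *loss* is a bounded, continuous, symmetric function $\mathcal L\ge0$ with $\mathcal L(0)=0$ and convex sublevel sets. The following is the local asymptotic minimax theorem, Theorem 3.11.5 of van der Vaart and Wellner (1996).

**Theorem 2.2.** *Let $\tau$ range over an inner product space. Suppose that, under $P_{N,0}$,*
$$\log\frac{dP_{N,\tau}}{dP_{N,0}}=\Lambda_N(\tau)-\tfrac12\|\tau\|^2+o_P(1),$$
*where the finite dimensional laws of $\Lambda_N$ converge to those of a centered Gaussian process with covariance $\langle\tau,\tau'\rangle$. Let $\theta_N(\tau)$ lie in a separable Banach space, and let $\theta_N(\tau)-\theta_N(0)\to\dot\theta(\tau)$ with $\dot\theta$ continuous and linear. Let $\mathbb G$ be a centered Gaussian element with $\operatorname{Var}(b^*\mathbb G)=\sup_{\|\tau\|\le1}(b^*\dot\theta(\tau))^2$ for all continuous linear functionals $b^*$. Then, for all estimators $T_N$ and every loss,*
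$$\sup_{\mathcal A\text{ finite}}\ \liminf_{N\to\infty}\ \max_{\tau\in\mathcal A}E_{N,\tau}\mathcal L\big(T_N-\theta_N(\tau)\big)\ge E\mathcal L(\mathbb G). \tag{2.1}$$

## 3 Estimation of the order 1 model

Set $x_i=\log g_i$ and $\kappa_h=Ex_0x_h$. The following conditions restate conditions 1–7 of KMWW.

1. The function $\sigma$ is deterministic, measurable, bounded, nonnegative, and positive almost everywhere.
2. The $W_i$ are independent standard Brownian motions, independent of $\{\varepsilon_i\}$.
3. The $\varepsilon_i$ are iid with law $F$, mean zero, variance $\sigma_\varepsilon^2>0$ and finite fourth moment.
4. $|\varphi|<1$, and $\{x_i\}$ is the stationary solution of $x_i=\varphi x_{i-1}+\varepsilon_i$.

We observe $R_i(t_k)$ for $1\le i\le N$ and $t_k=k\Delta$, $0\le k\le m=1/\Delta$. Except in Theorem 4.4, limits are taken as $N\to\infty$ along an arbitrary sequence $m=m_N\to\infty$. The returns satisfy
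$$r_{ik}=R_i(t_k)-R_i(t_{k-1})=e^{x_i}s_k^{1/2}Z_{ik},\qquad s_k=G(t_k)-G(t_{k-1})>0,$$
where the $Z_{ik}$ are iid standard normal and independent of $\{\varepsilon_i\}$. Put $\widehat Q_i(t_j)=\sum_{k\le j}r_{ik}^2$, $H=\log G$ and $S=G/G(1)$. We call $S$ the *shape* of $G$. The linear interpolants of $G$ and $S$ on the grid are denoted $G_\Delta$ and $S_\Delta$.

We first examine Procedure A of KMWW, the best of their three procedures in their simulations. Let $\Gamma_{0,N},\Gamma_{1,N}$ be the sample autocovariances of $\frac12\log\widehat Q_i(1)$. The estimators are $\check\varphi=\Gamma_{1,N}/\Gamma_{0,N}$ and $\check\sigma_\varepsilon^2=\Gamma_{0,N}-\check\varphi\Gamma_{1,N}$.

**Theorem 3.1.** *Assume conditions 1–4, and put $v_\Delta=\frac14\operatorname{Var}(\log\sum_ks_kZ_{1k}^2)$. Then $v_\Delta/\Delta\to\int_0^1\sigma^4(u)du/\{2G^2(1)\}$, and*
$$N^{1/2}\Big(\check\varphi-\varphi+\frac{\varphi v_\Delta}{\kappa_0+v_\Delta}\Big)\xrightarrow{d}\mathcal N(0,1-\varphi^2),$$
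$$N^{1/2}\Big(\check\sigma_\varepsilon^2-\sigma_\varepsilon^2-v_\Delta-\frac{\varphi^2\kappa_0v_\Delta}{\kappa_0+v_\Delta}\Big)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}(\varepsilon_0^2)\big).$$
*Thus $N^{1/2}(\check\sigma_\varepsilon^2-\sigma_\varepsilon^2)$ has a centered normal limit if and only if $N\Delta^2\to0$. The same holds for $N^{1/2}(\check\varphi-\varphi)$ if $\varphi\ne0$.*

**Remark 3.1.** Theorem 3.3 of KMWW omits this restriction. Their Proposition A.5 bounds the mean squared difference between $\Gamma_{0,N}$ and the sample variance of the $x_i$ by $O(\Delta/N)$, but this difference has mean $(1-1/N)v_\Delta$.

We now define the new estimators, which carry hats. Let $m\ge3$ and $K_0=\{1,\dots,m\}$, and let $K_1$ and $K_2$ consist of the odd and the even elements of $K_0$. For $a=0,1,2$, put

$$
Y_i^{(a)}=\frac1{|K_a|}\sum_{k\in K_a}\log|r_{ik}|=c_a+x_i+u_i^{(a)},\qquad u_i^{(a)}=\frac1{|K_a|}\sum_{k\in K_a}\big(\log|Z_{ik}|-E\log|Z_{ik}|\big). \tag{3.1}
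$$

The function $\sigma$ enters only through the constants $c_a$. The sequences $x$, $u^{(1)}$ and $u^{(2)}$ are independent. Set $\widetilde Y_i^{(a)}=Y_i^{(a)}-\bar Y^{(a)}$ for $1\le i\le N$, and $\widetilde Y_i^{(a)}=0$ for $i\le0$. Finally, let
$$\delta=N^{-1/2}+\Delta^{1/2},\qquad\lambda=\delta^{1/2}.$$
Any deterministic $\lambda\to0$ with $\delta\lambda^{-3/2}\to0$ would also work.

**PROCEDURE D.**

*Step 1 (pilot).* Compute
$$\hat\kappa_h=\frac1N\sum_{i=1}^N\widetilde Y_i^{(1)}\widetilde Y_{i-h}^{(2)} \tag{3.2}$$
and $\tilde\varphi=\hat\kappa_1/\hat\kappa_0$. For $a=1,2$, set $\hat e_i^{(a)}=\widetilde Y_i^{(a)}-\tilde\varphi\widetilde Y_{i-1}^{(a)}$ and $\widehat D_i^{(a)}=\widetilde Y_{i-1}^{(a)}$.

*Step 2 (score).* Let $\hat\psi$ minimize over $h\in\mathcal H$ the criterion
$$\operatorname{cov}_N\big(h(\hat e^{(1)}),h(\hat e^{(1)})\big)-\frac2N\sum_{i=1}^Nh'(\hat e_i^{(1)})+\lambda\|h\|_{\mathcal H}^2. \tag{3.3}$$
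The minimizer lies in the span of the $\Phi(\hat e_i^{(1)})$ and $\Phi_1(\hat e_i^{(1)})$, so it is found by solving a finite linear system.

*Step 3 (update).* Set
$$\hat J=\frac1N\sum_{i=1}^N\hat\psi'(\hat e_i^{(1)}),\qquad\widehat\Xi=\frac1N\sum_{i=1}^N\widehat D_i^{(2)}\widehat D_i^{(1)\top},\qquad\hat\sigma_\varepsilon^2=\frac1N\sum_{i=1}^N\hat e_i^{(1)}\hat e_i^{(2)},$$
$$\hat\varphi=\tilde\varphi+(\hat J\,\widehat\Xi)^{-1}\operatorname{cov}_N\big(\widehat D^{(2)},\hat\psi(\hat e^{(1)})\big). \tag{3.4}$$

*Step 4 (volatility curve).* Let $\widehat G$ interpolate linearly the values
$$\widehat G(t_j)=\frac1{N\omega_m}\sum_{i=1}^N\widehat Q_i(t_j)\exp\big(-2\widetilde Y_i^{(0)}\big), \tag{3.5}$$
where, with $\gamma_E$ denoting Euler's constant,
$$\omega_m=E\big[Z_{11}^2e^{-2u_1^{(0)}}\big]=\tfrac14e^{-\gamma_E}(1-2\Delta)\big\{\Gamma(\tfrac12-\Delta)/\sqrt\pi\big\}^m.$$
Put $\widehat H=\log\widehat G$ and $\widehat S=\widehat G/\widehat G(1)$.

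If a quantity in Steps 1–3 is undefined, the estimators are set to zero. The probability of this event tends to zero.

To describe the effect of smoothness, consider for $\gamma\in[0,1]$ the condition
$$|\sigma^2(u)-\sigma^2(u')|\le L|u-u'|^\gamma,\qquad u\ne u'. \tag{3.6}$$
For $\gamma=0$ it follows from condition 1.

**Theorem 3.2.** *Assume conditions 1–4 and (3.6). For every $\alpha\in(0,1)$,*
$$E\sup_{t\in[\alpha,1]}|\widehat H(t)-H(t)|=O(N^{-1/2}+\Delta^{1+\gamma}),\qquad\sup_{t\in[0,1]}|\widehat G(t)-G(t)|=O_P(N^{-1/2}+\Delta^{1+\gamma}).$$
*The bounds are uniform over functions $\sigma$ for which $\|\sigma\|_\infty$, $L$ and $1/G(\alpha)$ are bounded.*

Define $\varrho_t(u)=\sigma^2(u)\{\mathbb I(u\le t)-S(t)\}/G(1)$. For a standard Brownian motion $W$, let $\mathbb S$ be the continuous Gaussian process $\mathbb S(t)=\sqrt2\int_0^1\varrho_t(u)dW(u)$.

**Theorem 3.3.** *Under conditions 1–4, relation (1.2) holds with the convention $1/\infty=0$. Moreover,*
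$$N^{1/2}(\hat\sigma_\varepsilon^2-\sigma_\varepsilon^2)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}(\varepsilon_0^2)\big),\qquad(N/\Delta)^{1/2}(\widehat S-S_\Delta)\xrightarrow{d}\mathbb S\quad\text{in }C[0,1].$$
*For all $N$ and $\Delta$, the law of $(\hat\varphi,\hat\sigma_\varepsilon^2)$ does not depend on $\sigma$.*

The proofs are in Section A. The reason that no relation between $N$ and $\Delta$ is needed is the following. Up to constants, the residual of the first proxy at the true parameter is $\varepsilon_i+u_i^{(1)}-\varphi u_{i-1}^{(1)}$. The regressor formed from the second proxy is $x_{i-1}+u_{i-1}^{(2)}$. These variables are independent, so on every grid the regressor is uncorrelated with every bounded function of the residual. Proposition A.1 turns this into an expansion that is uniform over the unit ball of $\mathcal H$, and hence applies to the data dependent $\hat\psi$. In Step 4, the error of the deflator is a symmetric function of $Z_{i1},\dots,Z_{im}$. It changes the mean of each squared return by the same known factor $\omega_m$, whatever $\sigma$ is.

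## 4 Extension to latent ARMA dynamics and optimality

Let $p+q\ge1$. For $b\in\mathbb R^{p+q}$, put
$$\varphi_b(z)=1-\sum_{j=1}^pb_jz^j,\qquad\vartheta_b(z)=1+\sum_{j=1}^qb_{p+j}z^j.$$
Let $\mathcal B$ be the open set of those $b$ for which neither polynomial vanishes on $|z|\le1$, and the polynomials $z^p\varphi_b(1/z)$ and $z^q\vartheta_b(1/z)$ have no common zero. These are the usual causality, invertibility and identifiability conditions. With $B$ denoting the backshift operator, we replace condition 4 by

4′. $\{x_i\}$ is the stationary solution of $\varphi_\beta(B)x_i=\vartheta_\beta(B)\varepsilon_i$, where $\beta\in\mathcal B$.

Set $U_i=(x_i,\dots,x_{i-p+1},\varepsilon_i,\dots,\varepsilon_{i-q+1})^\top$, so that $x_i=\beta^\top U_{i-1}+\varepsilon_i$. Define
$$D_i=\vartheta_\beta(B)^{-1}U_{i-1},\qquad D_i^\circ=\varphi_\beta(B)^{-1}U_{i-1},$$
$$\Xi=\operatorname{Cov}(D_0),\qquad\Upsilon=\operatorname{Cov}(D_0^\circ),\qquad\chi=\vartheta_\beta(1)/\varphi_\beta(1).$$

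**PROCEDURE D (general order).** Let $(\tilde\beta,\tilde\sigma^2)\in\mathcal B\times(0,\infty)$ be the ARMA parameters whose autocovariances at lags $0,\dots,p+q$ equal (3.2). By Lemmas A.1 and A.2, they are unique and exist with probability tending to one. Write $\varphi_b(z)/\vartheta_b(z)=\sum_{j\ge0}\pi_j(b)z^j$, and put
$$\hat e_i^{(a)}=\sum_{j=0}^{i-1}\pi_j(\tilde\beta)\widetilde Y_{i-j}^{(a)},\qquad\widehat D_i^{(a)}=-\sum_{j=1}^{i-1}\nabla\pi_j(\tilde\beta)\widetilde Y_{i-j}^{(a)}.$$
Steps 2–4 are unchanged, with $\hat\beta$ and $\tilde\beta$ in place of $\hat\varphi$ and $\tilde\varphi$.

**Theorem 4.1.** *Theorem 3.2 holds under conditions 1–3 and 4′, and its rate is optimal. Specifically, fix $\beta$, $F$ with $I(F)<\infty$, $L>0$, $\gamma\in[0,1]$ and $\alpha\in(0,1)$. Let $\mathcal S$ be the class of functions $\sigma$ that satisfy (3.6) and $1/2\le\sigma^2\le2$. For some $c>0$,*
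$$\liminf_{N\to\infty}\ \inf_{T_N}\ \sup_{\sigma\in\mathcal S}P\Big(\sup_{t\in[\alpha,1]}|T_N(t)-G(t)|\ge c(N^{-1/2}+\Delta^{1+\gamma})\Big)>0,$$
*where the infimum is over all estimators. The same is true with $H$ in place of $G$.*

For the main result, we collect the normalized parameters in
$$\theta_N=\big(N^{1/2}\beta,\ N^{1/2}\sigma_\varepsilon^2,\ N^{1/2}H(1),\ (N/\Delta)^{1/2}S_\Delta\big)\in\mathbb R^{p+q+2}\times C[0,1].$$
We form $\hat\theta_N$ in the same way from $\hat\beta$, $\hat\sigma_\varepsilon^2$, $\widehat H(1)$ and $\widehat S$.

**Theorem 4.2.** *Assume conditions 1–3 and 4′, and let $N\to\infty$ and $\Delta\to0$ at any relative speed. Then $\hat\theta_N-\theta_N\xrightarrow{d}\mathbb G=(\mathbb V,\mathbb S)$, where $\mathbb V$ is independent of $\mathbb S$ and is centered normal with covariance*
$$\begin{pmatrix}\Xi^{-1}/I(F)&0&0\\0&\operatorname{Var}(\varepsilon_0^2)&2\chi E\varepsilon_0^3\\0&2\chi E\varepsilon_0^3&4\chi^2\sigma_\varepsilon^2\end{pmatrix}.$$
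*The first block is zero if $I(F)=\infty$. In all cases $(\hat J\,\widehat\Xi)^{-1}$ estimates it consistently.*

For comparison, the Yule–Walker estimator computed from an exactly observed AR($p$) process has limiting covariance $\sigma_\varepsilon^2\Xi^{-1}$. This is the covariance that KMWW state for Procedures A and B.

To formulate efficiency, let $\tau=(\mathbf h,w,v)$, where $\mathbf h\in\mathbb R^{p+q}$, $w$ is bounded and measurable with $\int w\,dF=0$, and $v\in C[0,1]$. Let $P_{N,\tau}$ be the law of the data generated with

$$
\beta_N=\beta+N^{-1/2}\mathbf h,\qquad dF_N=(1+N^{-1/2}w)\,dF,\qquad\sigma_N^2=\sigma^2\{1+(\Delta/N)^{1/2}v\}. \tag{4.1}
$$

The law $F_N$ need not have mean zero. Subtracting $Ex_0$ from $x_i$ and multiplying $\sigma_N$ by $\exp(Ex_0)$ leaves the data unchanged and restores conditions 1–3 and 4′. Let $\theta_N(\tau)$ be the normalized parameter of the resulting model.

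**Theorem 4.3.** *Assume the conditions of Theorem 4.2 and $I(F)<\infty$. Every estimator sequence satisfies (2.1) with the limit $\mathbb G$ of Theorem 4.2. For every $\tau$, $\hat\theta_N-\theta_N(\tau)\xrightarrow{d}\mathbb G$ under $P_{N,\tau}$. Hence Procedure D attains equality in (2.1) for every loss.*

The last theorem shows that the condition $\Delta\to0$ is needed for any method, even if $F$ and $\sigma$ are known.

**Theorem 4.4.** *Assume conditions 1–3 and 4′ and $I(F)<\infty$, and keep $\Delta$ fixed. In the submodel (4.1) with $w=v=0$, every estimator of $N^{1/2}\beta_N$ satisfies (2.1) with*
$$\mathbb G\sim\mathcal N\Big(0,\ \frac{\Xi^{-1}}{I(F)}+\frac\Delta2\Upsilon^{-1}\Big).$$

The added matrix is positive definite. In the order 1 model it equals $\Delta(1-\varphi^2)^3/\{2\sigma_\varepsilon^2(1+\varphi^2)\}$.

## 5 Numerical consequences

Theorem 3.1 can be checked against the simulations reported by KMWW. They use normal innovations, $\varphi=0.55$, $\sigma_\varepsilon^2=0.25$ and $m=78$. For constant $\sigma$, we have $v_\Delta=\frac14\operatorname{Var}(\log\chi_{78}^2)\approx0.00649$.

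| Procedure A, constant $\sigma$ | $\check\varphi$ | $\check\sigma_\varepsilon^2$ |
|---|---|---|
| Bias term in Theorem 3.1 | −0.0098 | 0.0084 |
| Bias reported by KMWW for $N=2000$ | −0.011 | 0.008 |
| Bias term in asymptotic standard errors, $N=4021$ | −0.74 | 1.51 |

The last row uses the sample size of their Apple example, so the bias matters at realistic sample sizes.

The efficiency factor $\sigma_\varepsilon^2I(F)$ equals $1.25$ for Student innovations with five degrees of freedom, and $2$ for Laplace innovations. It is infinite for uniform or discrete innovations, for which $\hat\beta-\beta=o_P(N^{-1/2})$. These comparisons are asymptotic. We have not simulated Procedure D.

## 6 Summary and further work

Procedure D estimates the latent dynamics as accurately, to first order, as is possible when the latent series is observed, provided $I(F)<\infty$. It also estimates the level and shape of the intraday volatility efficiently. It needs no knowledge of $F$ or $\sigma$, covers ARMA dynamics, and requires of the grid only that $\Delta\to0$.

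Three questions remain. We have not identified the exact rate for $\beta$ when $I(F)=\infty$. We do not claim that the fixed grid bound of Theorem 4.4 is sharp. Finally, rounded prices produce zero returns, which the model excludes, so an application to such data requires a modification of (3.1).

---

# Supplementary Material

## A Proofs of the limit theorems and upper bounds

Except in Section A.2, we work under conditions 1–3 and 4′, which include the order 1 model. The constants $C<\infty$ and $\rho\in(0,1)$ do not depend on $N$, $\Delta$ or $i$, and $N$ and $m$ are taken large. We abbreviate $I=I(F)$ and $y_i^{(a)}=x_i+u_i^{(a)}$. Thus $\widetilde Y_i^{(a)}=y_i^{(a)}-\bar y^{(a)}$ for $1\le i\le N$.

### A.1 Fundamental results

Rosenthal's inequality gives, for $r\ge2$ and $\mathbf a\in\mathbb R^m$,
$$\|u_i^{(a)}\|_r\le C_r\Delta^{1/2},\qquad\Big\|\sum_ka_k(Z_{ik}^2-1)\Big\|_r\le C_r|\mathbf a|. \tag{A.1}$$

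If $T=\sum_jp_jT_j$ is a nonrandom convex combination of identically distributed positive variables, then $\sum_jp_j\log T_j\le\log T\le T$. Hence
$$\|\log T\|_r\le\|T_1\|_r+\|\log T_1\|_r. \tag{A.2}$$

We apply Lemma 2.1 with $\eta_i=(\varepsilon_i,u_i^{(1)},u_i^{(2)})^\top$. A *linear form* is a process $\sum_{j\ge0}\mathbf c_j^\top\eta_{i-j}$ with $|\mathbf c_j|\le C\rho^j$. The fourth moments of $\eta_i$ are bounded. Therefore the sample mean of a linear form, or of a product of two linear forms, is within $O_P(N^{-1/2})$ of its expectation. Since $\min(s,t)\le(st)^{1/2}$, the lemma also shows that
$$E\xi_0=0,\quad\|\xi_0\|_2\le C\Delta^{1/2},\quad\|\xi_0-\xi_0^{[j]}\|_2\le C\rho^j\quad\Longrightarrow\quad N^{1/2}\|\bar\xi\|_2=O(\Delta^{1/4}). \tag{A.3}$$

The first lemma collects standard ARMA facts.

**Lemma A.1.** *The matrices $\operatorname{Cov}(U_0)$, $\Xi$ and $\Upsilon$ are nonsingular. The map from $(b,s^2)\in\mathcal B\times(0,\infty)$ to the autocovariances at lags $0,\dots,p+q$ is a diffeomorphism onto an open set.*

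*Proof.* Let $P_1,P_2$ be polynomials of degrees at most $p,q$ that vanish at zero. For $b\in\mathcal B$,
$$P_1\vartheta_b+P_2\varphi_b=0\quad\Longrightarrow\quad P_1=P_2=0. \tag{A.4}$$
Indeed, by coprimality the degree $p$ polynomial $z^p\varphi_b(1/z)$ divides $z^pP_1(1/z)$, whose degree is less than $p$.

A linear combination of the entries of $U_{i-1}$ has the form $(P_1\vartheta_\beta/\varphi_\beta+P_2)(B)\varepsilon_i$. By (A.4), $\operatorname{Cov}(U_0)$ is nonsingular. So are $\Xi$ and $\Upsilon$, because $U_{i-1}=\vartheta_\beta(B)D_i=\varphi_\beta(B)D_i^\circ$.

The difference of two of the spectral densities has the form $P/(|\varphi_b|^2|\varphi_{b'}|^2)$, where $P$ is a real even trigonometric polynomial of degree at most $p+q$. If the autocovariances agree up to lag $p+q$, this difference is orthogonal to $P$, so $P=0$. The Fourier coefficients of the logarithm of the spectral density determine $s^2$ and $\log(\vartheta_b/\varphi_b)$. Hence the variances agree, and $(\varphi_{b'}-\varphi_b)\vartheta_b+(\vartheta_b-\vartheta_{b'})\varphi_b=0$. By (A.4), $b=b'$.

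Similarly, a directional derivative of the spectral density has the form $P/|\varphi_b|^4$. It vanishes if the derivatives of the first $p+q+1$ autocovariances vanish. In that case the derivative of $s^2$ is zero and $\dot\vartheta_b\varphi_b-\dot\varphi_b\vartheta_b=0$, so the direction is zero by (A.4). The inverse function theorem completes the proof. ∎

For $a=1,2$, define
$$e_i^{(a)}=\sum_{j\ge0}\pi_j(\beta)y_{i-j}^{(a)},\qquad D_i^{(a)}=-\sum_{j\ge1}\nabla\pi_j(\beta)y_{i-j}^{(a)},\qquad\dot D_i^{(a)}=-\sum_{j\ge1}\nabla^2\pi_j(\beta)y_{i-j}^{(a)}.$$
All their entries are linear forms. Replacing $y^{(a)}$ by $x$ gives the *noise-free versions* $\varepsilon_i$, $D_i$ and $\dot D_i$. By (A.1), this replacement changes each variable by $O(\Delta^{1/2})$ in $L^4$.

The variable $e_i^{(1)}$ is a function of $\varepsilon_i$ and $u^{(1)}$, while $D_i^{(2)}$ is a function of $(\varepsilon_j)_{j<i}$ and $u^{(2)}$. The superscripts can be exchanged. Therefore
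$$e_i^{(1)}\text{ is independent of }D_i^{(2)},\qquad e_i^{(2)}\text{ is independent of }D_i^{(1)}. \tag{A.5}$$

Choose $\rho$ so that the $\pi_j$ and their derivatives up to order three are bounded by $C\rho^j$ near $\beta$. Put $M_i=1+\sum_{j\ge0}\rho^j(|y_{i-j}^{(1)}|+|y_{i-j}^{(2)}|)$, so that $\|M_i\|_4\le C$. The symbol $O^*(a_i)$ denotes a term bounded by $K_Na_i$, where $K_N=O_P(1)$ depends neither on $i$ nor on the function $h$ below.

**Lemma A.2.** *We have $\nu:=\tilde\beta-\beta=O_P(N^{-1/2})$. There are $c_N^{(a)},d_N^{(a)}=O_P(N^{-1/2})$, not depending on $i$, such that*
$$\begin{aligned}\hat e_i^{(a)}&=e_i^{(a)}-\nu^\top D_i^{(a)}-c_N^{(a)}+O^*(M_i/N+\rho^i),\\ \widehat D_i^{(a)}&=D_i^{(a)}+\dot D_i^{(a)}\nu+d_N^{(a)}+O^*(M_i/N+\rho^i).\end{aligned} \tag{A.6}$$
*Moreover, $\widehat\Xi=\Xi+o_P(1)$ and $\hat\sigma_\varepsilon^2=\overline{\varepsilon^2}+o_P(N^{-1/2})$.*

*Proof.* For every $h$, including $h=0$, we have $Ey_i^{(1)}y_{i-h}^{(2)}=\kappa_h$. Centering and end effects contribute $O_P(1/N)$ to (3.2). Thus $\hat\kappa_h-\kappa_h=O_P(N^{-1/2})$, and Lemma A.1 gives the first claim.

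Write $\hat e_i^{(a)}$ and $\widehat D_i^{(a)}$ as sums involving $y_{i-j}^{(a)}-\bar y^{(a)}$ over $j<i$. Extending the sums to all $j$ costs at most $C\rho^i(M_0+|\bar y^{(a)}|)$. Taylor's formula for $\pi_j$ and $\nabla\pi_j$ then gives (A.6), with $c_N^{(a)}=\bar y^{(a)}\sum_j\pi_j(\beta)$ and $d_N^{(a)}=\bar y^{(a)}\sum_j\nabla\pi_j(\beta)$. The claim about $\widehat\Xi$ follows because $ED_0^{(2)}D_0^{(1)\top}=\Xi$.

By (A.5), the sample means of $e^{(1)}D^{(2)}$ and $e^{(2)}D^{(1)}$ are $O_P(N^{-1/2})$, as are those of $e^{(1)}$ and $e^{(2)}$. Multiplying the expansions of the two residuals gives $\hat\sigma_\varepsilon^2=\overline{e^{(1)}e^{(2)}}+O_P(1/N)$. Now apply (A.3) to $\xi_i=e_i^{(1)}e_i^{(2)}-\varepsilon_i^2$. ∎

For a function $h$, put $\mathbb Z_N(h)=N^{-1/2}\sum_{i=1}^ND_i\{h(\varepsilon_i)-Eh(\varepsilon_0)\}$.

**Proposition A.1.** *Uniformly over $\|h\|_{\mathcal H}\le1$, we have $\mathbb Z_N(h)=O_P(1)$ and*
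$$N^{1/2}\operatorname{cov}_N\big(\widehat D^{(2)},h(\hat e^{(1)})\big)=\mathbb Z_N(h)-Eh'(\varepsilon_0)\,\Xi N^{1/2}\nu+O_P(\delta^{1/2}). \tag{A.7}$$

*Proof.* All bounds below are uniform in $h$. Write $e_i=e_i^{(1)}$, $A_i=D_i^{(2)}$ and $\mu=E\Phi(\varepsilon_0)$. The variables $D_i\otimes\{\Phi(\varepsilon_i)-\mu\}$ are square integrable martingale differences in $\mathcal H^{p+q}$. This proves the first claim.

Since $|h'|,|h''|\le1$, relation (A.6) gives
$$h(\hat e_i^{(1)})=h(e_i)-h'(e_i)\big(\nu^\top D_i^{(1)}+c_N^{(1)}\big)+O^*(M_i^2/N+\rho^i).$$
The constant $d_N^{(2)}$ does not affect a sample covariance. Using $|h|\le1$, $\overline{M^3}=O_P(1)$ and $\sum_i\rho^iM_i=O_P(1)$, we obtain
$$\begin{aligned}\operatorname{cov}_N\big(\widehat D^{(2)},h(\hat e^{(1)})\big)={}&\operatorname{cov}_N\big(A,h(e)\big)-\operatorname{cov}_N\big(A,h'(e)D^{(1)}\big)\nu\\&-\operatorname{cov}_N\big(A,h'(e)\big)c_N^{(1)}+\operatorname{cov}_N\big(\dot D^{(2)},h(e)\big)\nu+O_P(1/N).\end{aligned} \tag{A.8}$$

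Let $V_i$ be $1$ or an entry of $A_i$, $\dot D_i^{(2)}$ or $A_iD_i^{(1)\top}$, and let $V_i^0$ be its noise-free version. For $k=h$ and $k=h'$, we claim that
$$\overline{Vk(e)}=EV_0^0\cdot Ek(\varepsilon_0)+O_P(\delta). \tag{A.9}$$
First, $|V_ik(e_i)-V_i^0k(\varepsilon_i)|\le|V_i-V_i^0|+|V_i^0||e_i-\varepsilon_i|$, and the right side has mean $O(\Delta^{1/2})$. Second, $V_i^0$ is square integrable and depends only on $(\varepsilon_j)_{j<i}$. So $V_i^0\{\Phi(\varepsilon_i)-\mu\}$ and its analog for $\Phi_1$ are martingale differences in $\mathcal H$, with averages $O_P(N^{-1/2})$. Third, $\overline{V^0}-EV_0^0=O_P(N^{-1/2})$. This proves (A.9).

By (A.9), the second covariance on the right of (A.8) equals $Eh'(\varepsilon_0)\Xi+O_P(\delta)$. The third and fourth are $O_P(\delta)$. As $\bar A=O_P(N^{-1/2})$, the first equals
$$\frac1N\sum_{i=1}^NA_i\{h(e_i)-Eh(\varepsilon_0)\}+O_P(N^{-1/2}\delta).$$

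It remains to compare this average with $N^{-1/2}\mathbb Z_N(h)$. The difference is at most $|\bar\xi|$, where
$$\xi_i=A_i\otimes\{\Phi(e_i)-\mu\}-D_i\otimes\{\Phi(\varepsilon_i)-\mu\}.$$
By (A.5) and $EA_i=ED_i=0$, we have $E\xi_i=0$ *exactly*. Furthermore,
$$\|\xi_0\|_2\le2\|A_0-D_0\|_2+\|D_0\|_4\|e_0-\varepsilon_0\|_4\le C\Delta^{1/2}.$$
The same inequality, applied to each term of $\xi_0$ and its coupled version, gives $\|\xi_0-\xi_0^{[j]}\|_2\le C\rho^j$. By (A.3), $N^{1/2}|\bar\xi|=O_P(\Delta^{1/4})$, and (A.7) follows. ∎

Let $\mathcal C$ be the covariance operator of $\Phi(\varepsilon_0)$, and let $\mu_1=E\Phi_1(\varepsilon_0)$. Put
$$\psi_\lambda=(\mathcal C+\lambda)^{-1}\mu_1,\qquad J_\lambda=\langle\mu_1,\psi_\lambda\rangle=E\psi_\lambda'(\varepsilon_0),\qquad\psi_\lambda^*=\psi_\lambda/J_\lambda.$$
Let $\ell^*=\ell/I$ if $I<\infty$, and $\ell^*=0$ otherwise.

**Proposition A.2.** *As $\lambda\downarrow0$, we have $J_\lambda\uparrow I$, $\|\psi_\lambda^*\|_{\mathcal H}=O(\lambda^{-1/2})$ and $\operatorname{Var}\{(\psi_\lambda^*-\ell^*)(\varepsilon_0)\}\to0$. Moreover,*
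$$\|\hat\psi/J_\lambda-\psi_\lambda^*\|_{\mathcal H}=o_P(1),\qquad\hat J/J_\lambda=1+o_P(1).$$

*Proof.* Completing the square gives
$$J_\lambda=\max_{h\in\mathcal H}\big\{2Eh'(\varepsilon_0)-\operatorname{Var}h(\varepsilon_0)-\lambda\|h\|_{\mathcal H}^2\big\}=\operatorname{Var}\psi_\lambda(\varepsilon_0)+\lambda\|\psi_\lambda\|_{\mathcal H}^2, \tag{A.10}$$
with the maximum attained at $\psi_\lambda$. Hence $J_\lambda$ increases to $J_0=\sup_h\{2Eh'(\varepsilon_0)-\operatorname{Var}h(\varepsilon_0)\}$. Optimizing over multiples of $h\in C_c^\infty$ and using Theorem 2.1, we get $J_0\ge I>0$. By (A.10), $\|\psi_\lambda^*\|_{\mathcal H}\le(\lambda J_\lambda)^{-1/2}=O(\lambda^{-1/2})$.

If $I=\infty$, then (A.10) gives $\operatorname{Var}\psi_\lambda^*(\varepsilon_0)\le1/J_\lambda\to0$. If $I<\infty$, integration by parts gives
$$2Eh'(\varepsilon_0)-\operatorname{Var}h(\varepsilon_0)=I-\operatorname{Var}\{(h-\ell)(\varepsilon_0)\}.$$
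Thus $J_0=I$ and $\operatorname{Var}\{(\psi_\lambda-\ell)(\varepsilon_0)\}\le I-J_\lambda\to0$. This proves the deterministic claims.

Let $\widehat{\mathcal C}$ be the sample covariance operator of the $\Phi(\hat e_i^{(1)})$, and let $\hat\mu_1$ be the sample mean of the $\Phi_1(\hat e_i^{(1)})$. Then $\hat\psi=(\widehat{\mathcal C}+\lambda)^{-1}\hat\mu_1$ and $\hat J=\langle\hat\mu_1,\hat\psi\rangle$.

By (A.1) and (A.6), $\overline{|\hat e^{(1)}-\varepsilon|}=O_P(\delta)$. The maps $\Phi$, $\Phi_1$ and $\Phi\otimes\Phi$ are bounded and Lipschitz, the last in the Hilbert–Schmidt norm. Their averages at the iid points $\varepsilon_i$ are within $O_P(N^{-1/2})$ of their means. Hence $\|\widehat{\mathcal C}-\mathcal C\|+\|\hat\mu_1-\mu_1\|_{\mathcal H}=O_P(\delta)$. Now
$$\hat\psi/J_\lambda-\psi_\lambda^*=(\widehat{\mathcal C}+\lambda)^{-1}\big\{(\hat\mu_1-\mu_1)/J_\lambda-(\widehat{\mathcal C}-\mathcal C)\psi_\lambda^*\big\},$$
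which has norm $O_P(\delta\lambda^{-3/2})=o_P(1)$. Finally,
$$\hat J/J_\lambda-1=\langle\hat\mu_1,\hat\psi/J_\lambda-\psi_\lambda^*\rangle+\langle\hat\mu_1-\mu_1,\psi_\lambda^*\rangle=o_P(1).\qquad∎$$

We turn to the behavior within curves. Let $\iota_k(t)=\min\{1,\max(0,mt-k+1)\}$, so that $G_\Delta=\sum_k\iota_ks_k$. Put $\Omega_i=\exp(-2u_i^{(0)})/\omega_m$. Then (3.5) reads
$$\widehat G=e^{2\bar y^{(0)}}(G_\Delta+\mathcal E_N),\qquad\mathcal E_N(t)=\frac1N\sum_{i=1}^N\sum_{k=1}^m\iota_k(t)s_k(\Omega_iZ_{ik}^2-1). \tag{A.11}$$

For a bounded function $v$ with cell averages $v_k=\Delta^{-1}\int_{t_{k-1}}^{t_k}v$, put $\zeta_i(v)=\Delta^{1/2}\sum_kv_k(Z_{ik}^2-1)$. These variables are iid in $i$ and have bounded fourth moments. Since cell averages converge in $L^2[0,1]$,
$$E\zeta_i(v)\zeta_i(\tilde v)\to2\int_0^1v\tilde v. \tag{A.12}$$

**Proposition A.3.** *The processes $(N/\Delta)^{1/2}\mathcal E_N$ and $(N/\Delta)^{1/2}(\widehat S-S_\Delta)$ are tight in $C[0,1]$, and*
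$$\big\|\sup_t|\mathcal E_N(t)|\big\|_4\le C\|\sigma\|_\infty^2(\Delta/N)^{1/2}. \tag{A.13}$$
*For each $t$,*
$$(N/\Delta)^{1/2}\{\widehat S(t)-S_\Delta(t)\}=N^{-1/2}\sum_{i=1}^N\zeta_i(\varrho_t)+o_P(1). \tag{A.14}$$

*Proof.* The moment generating function of $\log|Z_{11}|$ is finite on $(-1,\infty)$. Hence $E\exp(zu_1^{(0)})\le\exp(Cz^2\Delta)$ for $|z|\le m/2$. Together with (A.1) and $|e^z-1|\le|z|e^{|z|}$, this gives $\|\exp(-2u_1^{(0)})-1\|_8\le C\Delta^{1/2}$. It follows that $|\omega_m-1|\le C\Delta^{1/2}$ and $\|\Omega_i-1\|_8\le C\Delta^{1/2}$.

By symmetry, $E\Omega_iZ_{ik}^2=1$ for every $k$. For $\mathbf a\in\mathbb R^m$, write
$$\sum_ka_k(\Omega_iZ_{ik}^2-1)=\sum_ka_k(Z_{ik}^2-1)+(\Omega_i-1)\sum_ka_k+(\Omega_i-1)\sum_ka_k(Z_{ik}^2-1). \tag{A.15}$$
The three terms have $L^4$ norms at most $C|\mathbf a|$, $C|\mathbf a|$ and $C\Delta^{1/2}|\mathbf a|$. The left side is centered and iid in $i$. By Rosenthal's inequality, its average has $L^4$ norm at most $CN^{-1/2}|\mathbf a|$.

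For $a_k=\{\iota_k(t)-\iota_k(t')\}s_k$, we have $|\mathbf a|^2\le\|\sigma\|_\infty^4\Delta|t-t'|$. Kolmogorov's criterion gives (A.13) and the tightness of the first process. The second is tight because
$$\widehat S(t)-S_\Delta(t)=\frac{\mathcal E_N(t)-S_\Delta(t)\mathcal E_N(1)}{G(1)+\mathcal E_N(1)}.$$

The numerator is the average of (A.15) with $a_k=\{\iota_k(t)-S_\Delta(t)\}s_k$. Here $\sum_ka_k=0$ and $|\mathbf a|\le C\Delta^{1/2}$. The second term of (A.15) vanishes. The third is therefore centered, and its average is $O_P(\Delta N^{-1/2})$. The step function with values $a_k/\{\Delta G(1)\}$ converges to $\varrho_t$ in $L^2[0,1]$, so the first term yields (A.14). ∎

### A.2 Proof of Theorem 3.1

Let $p_k=s_k/G(1)\le C\Delta$ and $T_i=\sum_kp_kZ_{ik}^2$. By (A.1), $\|T_i-1\|_r\le C_r\Delta^{1/2}$. In particular, $P(T_i<1/2)=O(\Delta^8)$. By (A.2), $\|\log T_i\|_8\le C$. For $z\ge1/2$ we have $|\log z-(z-1)|\le2(z-1)^2$. Hölder's inequality on the event $T_i<1/2$ now gives
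$$\|\log T_i-(T_i-1)\|_4=O(\Delta).$$
Thus $n_i=\frac12(\log T_i-E\log T_i)$ satisfies $\|n_i\|_4=O(\Delta^{1/2})$ and $v_\Delta=En_i^2=\frac12\sum_kp_k^2+O(\Delta^{3/2})$. Since $\Delta^{-1}\sum_ks_k^2\to\int\sigma^4$, the first claim follows.

Up to a constant, $\frac12\log\widehat Q_i(1)=x_i+n_i$, where the $n_i$ are iid and independent of $x$. The averages of $x_in_{i+j}$ for $|j|\le1$, of $n_in_{i+1}$ and of $n_i^2-v_\Delta$ are centered with variances $O(\Delta/N)$. If $\gamma_{0,N},\gamma_{1,N}$ are the sample autocovariances of $x$, it follows that
$$\Gamma_{0,N}=\gamma_{0,N}+v_\Delta+o_P(N^{-1/2}),\qquad\Gamma_{1,N}=\gamma_{1,N}+o_P(N^{-1/2}).$$
Since $\gamma_{h,N}-\kappa_h=O_P(N^{-1/2})$ and $v_\Delta\to0$, every function $\Psi$ that is smooth near $(\kappa_0,\kappa_1)$ satisfies
$$\Psi(\Gamma_{0,N},\Gamma_{1,N})-\Psi(\kappa_0+v_\Delta,\kappa_1)=\Psi(\gamma_{0,N},\gamma_{1,N})-\Psi(\kappa_0,\kappa_1)+o_P(N^{-1/2}).$$

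Take $\Psi(a,b)=b/a$ and $\Psi(a,b)=a-b^2/a$. As $\kappa_1=\varphi\kappa_0$, the centerings are those in the theorem. By Theorem 7.2.1 of Brockwell and Davis (1991), $N^{1/2}(\gamma_{1,N}/\gamma_{0,N}-\varphi)\xrightarrow{d}\mathcal N(0,1-\varphi^2)$. Finally,
$$\gamma_{0,N}-\frac{\gamma_{1,N}^2}{\gamma_{0,N}}=(1+\varphi^2)\gamma_{0,N}-2\varphi\gamma_{1,N}-\gamma_{0,N}\Big(\frac{\gamma_{1,N}}{\gamma_{0,N}}-\varphi\Big)^2=\overline{\varepsilon^2}+O_P(1/N).\qquad∎$$

### A.3 Proof of Theorem 3.2 and of the upper bounds in Theorem 4.1

By (3.6), $\sup_t|G_\Delta(t)-G(t)|\le L\Delta^{1+\gamma}$. Also $\|\bar y^{(0)}\|_2\le CN^{-1/2}$. The bound for $\widehat G$ follows from (A.11) and (A.13).

For small $\Delta$, we have $G_\Delta\ge G(\alpha)/2$ on $[\alpha,1]$. With $T(t)=1+\mathcal E_N(t)/G_\Delta(t)$,
$$\widehat H-H=2\bar y^{(0)}+\log(G_\Delta/G)+\log T.$$
It remains to bound $X=\sup_{[\alpha,1]}|\log T|$. On the event $\sup|\mathcal E_N|\le G(\alpha)/4$, we have $X\le C\sup|\mathcal E_N|$. By (A.13), the complement has probability at most $C\Delta/N$.

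The function $G_\Delta+\mathcal E_N$ is nondecreasing, so $X\le C+|\log T(\alpha)|+|\log T(1)|$ always. Each $T(t)$ is a convex combination of the identically distributed variables $\Omega_iZ_{ik}^2$, so (A.2) gives $\|X\|_2\le C$. The Cauchy–Schwarz inequality yields $EX\le C(\Delta/N)^{1/2}$. All constants depend on $\sigma$ only through $\|\sigma\|_\infty$, $L$ and $1/G(\alpha)$. ∎

### A.4 Proof of Theorems 3.3 and 4.2

The terms of (A.7) are linear in $h$, and the remainder is uniform on the unit ball. We may therefore substitute the random function $h=\hat\psi/J_\lambda$, whose norm is $O_P(\lambda^{-1/2})$. The remainder becomes $O_P((\delta/\lambda)^{1/2})=o_P(1)$. By Propositions A.1 and A.2,
$$\mathbb Z_N(\hat\psi/J_\lambda)=\mathbb Z_N(\psi_\lambda^*)+o_P(1),\qquad\langle\mu_1,\hat\psi/J_\lambda\rangle=1+o_P(1).$$
Moreover, $E|\mathbb Z_N(\psi_\lambda^*)-\mathbb Z_N(\ell^*)|^2=\operatorname{tr}(\Xi)\operatorname{Var}\{(\psi_\lambda^*-\ell^*)(\varepsilon_0)\}\to0$. Consequently, (3.4) gives
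$$N^{1/2}(\hat\beta-\beta)=N^{1/2}\nu+\frac{J_\lambda}{\hat J}\widehat\Xi^{-1}\big\{\mathbb Z_N(\ell^*)-\Xi N^{1/2}\nu+o_P(1)\big\}=\Xi^{-1}\mathbb Z_N(\ell^*)+o_P(1).$$

By (A.11) and (A.13), $\widehat H(1)-H(1)=2\bar x+o_P(N^{-1/2})$. The sequence $x_i-\chi\varepsilon_i$ is the first difference of a linear form, so $\bar x=\chi\bar\varepsilon+O_P(1/N)$. Together with Lemma A.2, this shows that
$$N^{1/2}\begin{pmatrix}\hat\beta-\beta\\ \hat\sigma_\varepsilon^2-\sigma_\varepsilon^2\\ \widehat H(1)-H(1)\end{pmatrix}=N^{-1/2}\sum_{i=1}^N\begin{pmatrix}\Xi^{-1}D_i\ell^*(\varepsilon_i)\\ \varepsilon_i^2-\sigma_\varepsilon^2\\ 2\chi\varepsilon_i\end{pmatrix}+o_P(1). \tag{A.16}$$

The summands are stationary ergodic martingale differences. Their covariance is the matrix in Theorem 4.2, because $D_i$ is centered and independent of $\varepsilon_i$. The martingale central limit theorem gives convergence to $\mathbb V$.

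Proposition A.3, relation (A.12) and Lyapunov's theorem give convergence of the shape process to $\mathbb S$. The leading terms of (A.14) depend only on the $Z_{ik}$, and those of (A.16) only on the $\varepsilon_i$. Hence the convergence is joint and the limits are independent.

Consistency of $(\hat J\,\widehat\Xi)^{-1}$ follows from Lemma A.2 and Proposition A.2. In the order 1 model, $\Xi=\sigma_\varepsilon^2/(1-\varphi^2)$, which gives (1.2). Steps 1–3 use only the variables $y_i^{(a)}-\bar y^{(a)}$, whose joint law does not involve $\sigma$. ∎

## B Proofs of the optimality results of Section 4

Throughout this section $I<\infty$. In each proof we add unobserved variables to the data. A lower bound in the enlarged experiment applies in particular to estimators that use only the returns. Likelihood ratios are evaluated under the unperturbed model.

### B.1 Fundamental results

The first lemma is a version of the argument of Swensen (1985).

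**Lemma B.1.** *Let the densities $q_a$ be DQM at $a=0$ with score $\dot q$. Let $X_i$ have density $q_0$, be $\mathcal F_i$-measurable and be independent of $\mathcal F_{i-1}$. Let $a_{Ni}$ and $a_i$ be $\mathcal F_{i-1}$-measurable. Suppose that $(a_i,X_i)$ is stationary and ergodic, $E|a_i|^2<\infty$, and $\sum_{i\le N}|a_{Ni}-N^{-1/2}a_i|^2=o_P(1)$. Then, with $V=E\{a_1^\top\dot q(X_1)\}^2$,*
$$\sum_{i=1}^N\log\frac{q_{a_{Ni}}}{q_0}(X_i)=N^{-1/2}\sum_{i=1}^Na_i^\top\dot q(X_i)-\frac V2+o_P(1).$$

*Proof.* Put $\xi_i=(q_{a_{Ni}}/q_0)^{1/2}(X_i)-1$ and $\xi_i^0=\frac12N^{-1/2}a_i^\top\dot q(X_i)$. Let $E_{i-1}$ denote expectation given $\mathcal F_{i-1}$. We have $\max_i|a_{Ni}|=o_P(1)$ and $\sum_i|a_{Ni}|^2=O_P(1)$. Thus DQM gives
$$\sum_i\int\big(\sqrt{q_{a_{Ni}}}-\sqrt{q_0}-\tfrac12N^{-1/2}a_i^\top\dot q\sqrt{q_0}\big)^2=o_P(1).$$
Hence $\sum_iE_{i-1}(\xi_i-\xi_i^0)^2=o_P(1)$ and, by the ergodic theorem,
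$$-2\sum_iE_{i-1}\xi_i=\sum_i\int\big(\sqrt{q_{a_{Ni}}}-\sqrt{q_0}\big)^2=V/4+o_P(1).$$

Lenglart's inequality gives $\sum_i(\xi_i-E_{i-1}\xi_i-\xi_i^0)=o_P(1)$ and $\sum_i(\xi_i-\xi_i^0)^2=o_P(1)$. So $\sum_i\xi_i^2=V/4+o_P(1)$ and $\max_i|\xi_i|=o_P(1)$. The claim follows from $2\sum_i\log(1+\xi_i)=2\sum_i\xi_i-\sum_i\xi_i^2+o_P(1)$. ∎

**Lemma B.2.** *Under (4.1), the law of $U_0$ converges in total variation to its unperturbed law. The same holds after a nonrandom shift that tends to zero. In particular, the likelihood ratio of $U_0$ tends to one in probability.*

*Proof.* Write $U_0=\sum_{j\ge0}\mathbf c_j(\beta_N)\varepsilon_{-j}$, where the $\mathbf c_j$ are continuous and bounded by $C\rho^j$ near $\beta$. By Lemma A.1, some $p+q$ of the vectors $\mathbf c_j(\beta)$ form a basis. The sum of the corresponding terms has a density, which converges in $L^1$ to its unperturbed counterpart. The remaining sum, including any shift, is independent of these terms and converges weakly. Skorokhod's representation and the continuity of translations in $L^1$ show that the convolutions converge in $L^1$. ∎

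Given $U_0$, the values $x_1,\dots,x_N$ determine the innovations recursively, with unit Jacobian. Suppose the recursion is run with $b=\beta+N^{-1/2}\mathbf h$ in place of $\beta$. It then returns $\varepsilon_i-a_{Ni}(\mathbf h)$, where $a_{Ni}(\mathbf h)=0$ for $i\le0$ and
$$\vartheta_b(B)a_{Ni}(\mathbf h)=N^{-1/2}\mathbf h^\top U_{i-1},\qquad i\ge1.$$
The coefficients of $1/\vartheta_b$ and their derivatives decay geometrically, uniformly near $\beta$. Therefore
$$\|a_{Ni}(\mathbf h)-N^{-1/2}\mathbf h^\top D_i\|_2\le CN^{-1/2}(N^{-1/2}+\rho^i). \tag{B.1}$$
The squares of these bounds sum to $O(1/N)$, as required in Lemma B.1.

### B.2 Proof of the lower bound in Theorem 4.1

For a small $c_0>0$, the functions $\sigma_\pm^2(u)=1\pm c_0\Delta^\gamma\sin(2\pi mu)$ define elements of $\mathcal S$. They have the same $s_k$, and so give the same law of the data. Their cumulative volatilities differ by $2c_0\Delta^{1+\gamma}/\pi$ at $t=1-\Delta/2$.

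Next compare $\sigma\equiv1$ with $\sigma\equiv\exp(N^{-1/2})$. The values of $G(1)$ differ by at least $2N^{-1/2}$. The second model arises from the first by adding $N^{-1/2}$ to every $x_i$. Under it, the recursion returns $\varepsilon_i-a_{Ni}$, where $\vartheta_\beta(B)a_{Ni}=N^{-1/2}\varphi_\beta(1)$ for $i\ge1$. Thus $a_{Ni}=N^{-1/2}\{1/\chi+O(\rho^i)\}$.

By Lemmas B.1 and B.2, the log-likelihood ratio of $(U_0,x_1,\dots,x_N)$ converges to $\mathcal N(-V/2,V)$ with $V=I/\chi^2$. Hence the total variation distance between the two laws of the data stays bounded away from one.

For either pair, every estimator errs by at least half the separation, under one of the two laws, with probability at least $(1-d_{TV})/2$. For each $N$, use the pair with the larger separation. The same argument applies to $H$, because $\alpha/2\le G\le2$ on $[\alpha,1]$. ∎

### B.3 Proof of Theorem 4.3

Add to the data the variables $U_0,x_1,\dots,x_N$ generated by (4.1), before recentering. The likelihood ratio has three factors. The factor for $U_0$ is $1+o_P(1)$ by Lemma B.2.

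For the factor of $x_1,\dots,x_N$, consider $q_{(a,c)}(e)=f(e-a)\{1+cw(e-a)\}$. In $L^2$,
$$\sqrt{q_{(a,c)}}=\sqrt f(\cdot-a)+\tfrac c2(w\sqrt f)(\cdot-a)+O(c^2),$$
so this family is DQM with score $(\ell,w)$. By (B.1), Lemma B.1 applies with parameters $(a_{Ni}(\mathbf h),N^{-1/2})$.

Given the $x_i$, the returns are independent normal variables. The perturbation multiplies their variances by $1+z_k$, where $z_k=(\Delta/N)^{1/2}s_k^{-1}\int_{t_{k-1}}^{t_k}v\sigma^2$. Since $v$ is continuous, the logarithm of the third factor is
$$\frac12\sum_{i,k}\Big\{\frac{z_kZ_{ik}^2}{1+z_k}-\log(1+z_k)\Big\}=\frac1{2N^{1/2}}\sum_i\zeta_i(v)-\frac14\int_0^1v^2+o_P(1).$$

The expansion in Theorem 2.2 therefore holds with
$$\Lambda_N(\tau)=N^{-1/2}\sum_{i=1}^N\big\{\mathbf h^\top D_i\ell(\varepsilon_i)+w(\varepsilon_i)+\tfrac12\zeta_i(v)\big\},\qquad\|\tau\|^2=I\,\mathbf h^\top\Xi\mathbf h+\int w^2dF+\frac12\int_0^1v^2.$$

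Under (4.1), $Ex_0=N^{-1/2}\{\chi E\varepsilon_0w(\varepsilon_0)+o(1)\}$, where the expectation on the right is under $F$. The function $v$ changes $H(1)$ only by $O((\Delta/N)^{1/2})$. Direct expansion gives
$$\theta_N(\tau)-\theta_N(0)\to\dot\theta(\tau)=\Big(\mathbf h,\ E\varepsilon_0^2w(\varepsilon_0),\ 2\chi E\varepsilon_0w(\varepsilon_0),\ t\mapsto\int_0^1\varrho_tv\Big),$$
and $\dot\theta$ is continuous and linear.

As in Section A.4, $\hat\theta_N-\theta_N(0)$ and finitely many $\Lambda_N(\tau)$ converge jointly to Gaussian limits $\mathbb G$ and $\Lambda(\tau)$. From (A.12), (A.14) and (A.16), we read off
$$E[\mathbb G\Lambda(\tau)]=\dot\theta(\tau). \tag{B.2}$$

Bounded centered functions are dense among the centered elements of $L^2(F)$, and continuous functions are dense in $L^2[0,1]$. The same expansions therefore place each coordinate of $\mathbb V$ and each $\mathbb S(t)$ in the closed linear span of the $\Lambda(\tau)$. The span then contains every $b^*\mathbb G$. By (B.2), $\operatorname{Var}(b^*\mathbb G)=\sup_{\|\tau\|\le1}(b^*\dot\theta(\tau))^2$, and Theorem 2.2 gives the lower bound.

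Contiguity preserves tightness. By Le Cam's third lemma and (B.2), $\hat\theta_N-\theta_N(0)\xrightarrow{d}\mathbb G+\dot\theta(\tau)$ under $P_{N,\tau}$. Hence $\hat\theta_N-\theta_N(\tau)\xrightarrow{d}\mathbb G$. Losses are bounded and continuous, so equality holds in (2.1). ∎

### B.4 Proof of Theorem 4.4

Revealing the $x_i$ would give only the first term of the covariance. We reveal a less informative sequence, in the spirit of the partially noncentered parametrizations of Papaspiliopoulos, Roberts and Sköld (2007). Put
$$\Sigma_1=(I\,\Xi)^{-1},\qquad\Sigma_2=(2m\Upsilon)^{-1},\qquad\mathbf h_j=\Sigma_j(\Sigma_1+\Sigma_2)^{-1}\mathbf h,$$
so that $\mathbf h_1+\mathbf h_2=\mathbf h$.

Under $\beta_N$, generate $\tilde x_1,\dots,\tilde x_N$ from the same $U_0$ and the same innovations as $x$, but with coefficients $\beta+N^{-1/2}\mathbf h_1$. Add $U_0$ and $\tilde x_1,\dots,\tilde x_N$ to the data. The law of the returns is unchanged, and $\tilde x=x$ when $\mathbf h=0$.

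We evaluate the likelihood for $\mathbf h$ at data generated with $\mathbf h=0$. The implied innovations are $\varepsilon_i-a_{Ni}(\mathbf h_1)$. Subtracting the two recursions shows that the implied log-volatilities are $x_i+c_{Ni}$, where $c_{Ni}=0$ for $i\le0$ and
$$\varphi_{\beta_N}(B)c_{Ni}=N^{-1/2}\mathbf h_2^\top\widetilde U_{i-1},\qquad i\ge1.$$
Here $\widetilde U_i$ is $U_i$ with each $\varepsilon_j$ replaced by $\varepsilon_j-a_{Nj}(\mathbf h_1)$. Thus $c_{Ni}$ is determined by the past. Since $\|\widetilde U_i-U_i\|_2\le CN^{-1/2}$, the argument for (B.1) gives
$$\|c_{Ni}-N^{-1/2}\mathbf h_2^\top D_i^\circ\|_2\le CN^{-1/2}(N^{-1/2}+\rho^i).$$

Apply Lemma B.1 to $X_i=(\varepsilon_i,Z_{i1},\dots,Z_{im})$ and
$$q_{(a,c)}(e,z)=f(e-a)\prod_{k=1}^me^{-c}\phi(e^{-c}z_k),$$
where $\phi$ is the standard normal density, with parameters $(a_{Ni}(\mathbf h_1),c_{Ni})$. The score components $\ell(e)$ and $\sum_k(z_k^2-1)$ are independent, with variances $I$ and $2m$. By Lemma B.2 and the martingale central limit theorem, the enlarged experiment satisfies the hypothesis of Theorem 2.2 with
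$$\|\mathbf h\|^2=I\,\mathbf h_1^\top\Xi\mathbf h_1+2m\,\mathbf h_2^\top\Upsilon\mathbf h_2=\mathbf h^\top(\Sigma_1+\Sigma_2)^{-1}\mathbf h.$$
For $\dot\theta(\mathbf h)=\mathbf h$, the Gaussian element in that theorem has covariance $\Sigma_1+\Sigma_2=\Xi^{-1}/I+(\Delta/2)\Upsilon^{-1}$. ∎
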